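# Exact Differential Privacy Is a Convex Constraint on Receive Scaling in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, the receive scaling factors set the noise variance of every training round. They are usually optimized against an additive bound on the privacy leakage, such as Rényi differential privacy (RDP), because the exact $(\varepsilon,\delta)$ guarantee under Poisson sampling has no closed form and couples all rounds. We show that the exact guarantee is itself a convex constraint. For any number of rounds and any sampling rates, the $(\varepsilon,\delta)$-private variance schedules above an explicit noise threshold form a convex set. The threshold on the squared noise multiplier never exceeds $1/2$. For fixed $\varepsilon>0$ and small sampling rate $q$ it behaves as $1/(2\ln(1/q))$, which we show is asymptotically sharp. For small $\delta$, no threshold is needed at all. Under a slightly stronger condition, convexity also holds in the log-variances. Consequently, optimal receive scaling under exact accounting, with arbitrary round weights, power limits and per-device privacy targets, has a unique solution, which we characterize by a necessary and sufficient condition. The convexity results apply equally to noise schedules for DP-SGD.

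## I. Introduction

In over-the-air (OTA) federated learning (FL), devices send their gradients simultaneously and the server observes a noisy sum. The receiver noise can provide differential privacy (DP) [1], [2]. Its effective variance is controlled by a receive scaling factor, so choosing these factors amounts to choosing a noise schedule for DP-SGD [3]. The best schedule is generally far from constant. Fading imposes a different noise floor in each round, and noise in different rounds harms the final model by different amounts.

Moradi Kalarde *et al.* [1] point out that loose accounting leads to inefficient schedules. They replace advanced composition by the RDP of the sampled Gaussian mechanism, and their design rests on the convexity of this quantity at integer orders. RDP is still a surrogate, however. It only upper bounds the $(\varepsilon,\delta)$ guarantee that is finally reported. Numerical accountants can *evaluate* that guarantee for a given schedule [4]–[6], but they do not tell us whether it can be *optimized*.

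There are two obstacles. First, the exact leakage is a tail functional of a $T$-fold convolution, so it does not split into per-round terms. Second, it is not a convex function of the variances, since it saturates at one. A local search over schedules therefore comes with no evident guarantee.

We prove that the sublevel sets of the exact leakage are nevertheless convex. The main results are the following.

- **Convexity.** For arbitrary round-dependent sampling rates, the exact leakage is strictly quasi-convex in the noise variances above an explicit threshold, and in their logarithms above a slightly higher one (Theorem 1). Neither threshold depends on $T$ or $\delta$.
- **No noise restriction for small $\delta$.** If $\delta$ is below an explicit value, the entire set of private schedules is convex (Corollary 1). With $q=0.01$ and $\delta=10^{-5}$, as in the MNIST experiments of [1], this covers every $T$ and every $\varepsilon\le 8$.
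- **Optimal design.** The receive scaling problem with exact privacy constraints has a unique solution. A generalized square-root rule is necessary and sufficient for optimality (Theorem 2).
- **Sharpness.** As $q\to0$, the threshold on the inverse variance is optimal up to an additive constant, already for two rounds (Proposition 1).

## II. Related Work

Optimal schedules are known under additive privacy measures. Liu and Simeone [2] derive a closed-form power allocation for wireless FL without subsampling. Hong *et al.* [7] and Biccari and Song [8] optimize noise schedules under zero-concentrated DP. In these works, privacy depends only on a weighted sum of inverse variances. The same is true of the exact guarantee when there is no subsampling [9], and convexity is then immediate. With Poisson sampling, the closest result is [1, Proposition 1]. It obtains convexity from the log-sum-exp form of integer-order RDP [10].

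A second line of work evaluates exact guarantees through privacy loss distributions [4]–[6], [11]. It treats the schedule as given. We are not aware of an earlier joint convexity result for the exact guarantee of composed sampled Gaussian mechanisms.

Our proof borrows ideas from convex geometry. Differentiating a Brunn–Minkowski-type inequality to obtain an inequality on a boundary is the method of Colesanti [12] and Kolesnikov and Milman [13]. The use of Ehrhard's inequality to place the median of a convex Gaussian functional below its mean is due to Kwapień [14]. Theorem 1(b) resembles the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey [15]. That theorem concerns one Gaussian measure and symmetric sets, whereas we face a difference of Gaussian mixtures and nonsymmetric sets.

## III. Preliminaries

### A. Differential Privacy

Two datasets are neighbors if one is obtained from the other by deleting one sample. For $\varepsilon\ge0$, the hockey-stick divergence is
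$$D_\varepsilon(P\|Q)\triangleq\sup_A\,[P(A)-e^\varepsilon Q(A)].$$
A mechanism is $(\varepsilon,\delta)$-DP if this divergence between its output laws is at most $\delta$ for every ordered pair of neighbors.

### B. Two Classical Inequalities

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Fact 1** (Prékopa [16]). *If $F(\tau,\mathbf u)$ is log-concave on $\mathbb R\times\mathbb R^n$, then $\tau\mapsto\int F(\tau,\mathbf u)\,d\mathbf u$ is log-concave.*

**Fact 2** (Ehrhard [17]). *For a nondegenerate Gaussian measure $Q$, nonempty closed convex sets $A,B$ and $\lambda\in(0,1)$,*
$$\Phi^{-1}\big(Q((1-\lambda)A+\lambda B)\big)\ge(1-\lambda)\Phi^{-1}(Q(A))+\lambda\Phi^{-1}(Q(B)).$$

We also use the elementary fact that multiplying a density by a nondecreasing function and renormalizing gives a stochastically larger law.

## IV. System Model and Problem Formulation

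### A. FedSGD with OTA Aggregation

We use the model of [1], with parameters that may vary over the rounds $t=1,\dots,T$. Each of $M$ devices draws a Poisson batch with rate $q_{m,t}\in(0,1)$ and clips the sample gradients to norm $G_t$. It divides their sum by a public constant $B_{m,t}$ to obtain $\mathbf g_{m,t}$. After channel inversion and receive scaling by $\eta_t$, the server observes
$$\tilde{\mathbf r}_t=\frac1M\sum_{m=1}^M\mathbf g_{m,t}+\mathcal N\Big(\mathbf 0,\frac{\sigma_n^2}{2\eta_t}\mathbb I\Big),$$
where $\sigma_n^2$ is the receiver noise power. The transmit power limit and the weakest channel impose a cap $\eta_t\le\bar\eta_t$. The squared noise multiplier of device $m$ is
$$v_{m,t}=\frac1{c_{m,t}\eta_t},\qquad c_{m,t}\triangleq\frac{2G_t^2}{M^2B_{m,t}^2\sigma_n^2}.\tag{1}$$

### B. Exact Leakage Calculation

Fix a device and drop its index. Let $p_t=1-q_t$ and $s_t=1/v_t$, and define
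$$P=\bigotimes_{t}\big(p_t\mathcal N(0,v_t)+q_t\mathcal N(1,v_t)\big),\qquad Q=\bigotimes_t\mathcal N(0,v_t).$$
The divergence between neighboring transcripts $(\tilde{\mathbf r}_t)_t$ is at most $D_\varepsilon(P\|Q)$ for removal and $D_\varepsilon(Q\|P)$ for addition [6, Theorems 10 and 11]. Both bounds are attained when one sample has a gradient of norm $G_t$ in a fixed direction and all other gradients vanish. Hence the smallest $\delta$ valid for all losses and datasets is
$$\Delta_\varepsilon(\mathbf v)\triangleq\max\{D_\varepsilon(P\|Q),\,D_\varepsilon(Q\|P)\}.$$

Replace the $t$-th observation $o_t$ by $w_t=s_t(o_t-\frac12)$. Under $Q$, it has the $\mathcal N(-s_t/2,s_t)$ density, which we call $\varphi_t$. Define
$$Y_t=\psi_t(w_t)\triangleq\ln(p_t+q_te^{w_t}),\qquad \pi_t\triangleq\psi_t'(w_t),\qquad x_t\triangleq w_t-\frac{s_t}2 .$$
The privacy loss is $\Psi=\sum_tY_t=\ln(dP/dQ)$, and $\pi_t$ is the posterior probability that the sample was in batch $t$. We have $dw_t/dY_t=1/\pi_t$ and $d\pi_t/dY_t=1-\pi_t$.

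Under $P$, the density of $Y_t$ is $f_t=e^{Y_t}\varphi_t(w_t)/\pi_t$ on $(\ln p_t,\infty)$, and zero elsewhere. Thus
$$\pi_t^2f_t=\frac{q_t}{\sqrt{s_t}}\,\phi\Big(\frac{x_t}{\sqrt{s_t}}\Big),\qquad \partial_y(\pi_t^2f_t)=-\xi_tf_t,\qquad \xi_t\triangleq\frac{\pi_tx_t}{s_t}.\tag{2}$$

For a function $g$ of $(w_1,\dots,w_T)$, let $\langle g\rangle(y)$ be the density of the signed measure $A\mapsto\mathbb E_P[g\,\mathbf 1_{\Psi\in A}]$. For a product $g=\prod_tg_t(w_t)$, this is the convolution of the functions $g_tf_t$. When no argument is shown, $\langle g\rangle$ and its $y$-derivatives are evaluated at $y=\varepsilon$.

Any polynomial in $(w_t,\pi_t)$ times $f_t$ is a Schwartz function of $y$ that depends smoothly on $s_t$. Indeed, every derivative is a polynomial in $(w_t,\pi_t,1/\pi_t)$ times a Gaussian in $w_t$. This justifies the differentiations below.

**Lemma 1** (Shape of the privacy loss).

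*(a) For any nonempty set $\mathcal T$ of rounds, the $Q$-density of $\sum_{t\in\mathcal T}Y_t$ is positive and nonincreasing on $[0,\infty)$.*

*(b) For $\varepsilon\ge0$, we have $\Delta_\varepsilon=D_\varepsilon(P\|Q)=\int_\varepsilon^\infty(1-e^{\varepsilon-y})\langle1\rangle(y)\,dy$.*

*Proof.* See Appendix A. ∎

For identical rounds, part (b) is Conjecture 12 of [11]. It is only an auxiliary step here.

**Lemma 2** (Gradient). *We have*
$$\partial_{s_t}f_t=\tfrac12(\partial_y^2-\partial_y)(\pi_t^2f_t),\qquad \partial_{s_t}\Delta_\varepsilon=\tfrac12\langle\pi_t^2\rangle>0.\tag{3}$$

*Proof.* For $\operatorname{Re}z=1$, we have $\int e^{(z-1)y}f_t\,dy=\mathbb E_Q\chi(w_t)$ with $\chi=e^{z\psi_t}$. The heat equation gives
$$\partial_{s_t}\mathbb E_Q\chi=\tfrac12\mathbb E_Q[\chi''-\chi']=\tfrac12z(z-1)\mathbb E_Q[\pi_t^2\chi].$$
Fourier inversion yields the first identity. The second follows from Lemma 1(b), because $\int_\varepsilon^\infty(1-e^{\varepsilon-y})(g''-g')\,dy=g(\varepsilon)$ for every Schwartz function $g$. ∎

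### C. Problem Formulation

Standard convergence bounds depend on the scaling factors through $\sum_t\omega_t/\eta_t$, with weights $\omega_t>0$. The weights are constant in [1, Theorem 1]. They grow geometrically under a Polyak–Łojasiewicz condition [2, Lemma 2]. Given a target $(\varepsilon_m,\delta_m)$ with $\delta_m>0$ for each device, we consider
$$\min_{\{\eta_t\}}\ \sum_{t=1}^T\frac{\omega_t}{\eta_t}\quad\text{s.t.}\quad\Delta^{(m)}_{\varepsilon_m}(\mathbf v_m)\le\delta_m\ \ \forall m,\qquad0<\eta_t\le\bar\eta_t\ \ \forall t.\tag{4}$$

## V. Receive Scaling Design under Exact Accounting

### A. Problem Reformulation via Convexity

Define
$$k\triangleq\ln\frac{e^\varepsilon-1+q}{q},\qquad \ell\triangleq\min\Big\{k,\ \ln\frac{1-q}q\Big\},$$
$$S(q,\varepsilon)\triangleq\max\{2,\,2\ell\},\qquad S'(q,\varepsilon)\triangleq\max\{\tfrac12,\,2\ell-2\}.$$
Note that $k\ge0$ and $\psi(k)=\varepsilon$.

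**Theorem 1** (Convexity of exact DP). *Let $T\ge1$, $\varepsilon\ge0$, $q_1,\dots,q_T\in(0,1)$, $\lambda\in(0,1)$ and $\mathbf v\ne\mathbf v'$.*

*(a) If $v_t,v_t'\ge1/S(q_t,\varepsilon)$ for all $t$, then*
$$\Delta_\varepsilon\big((1-\lambda)\mathbf v+\lambda\mathbf v'\big)<\max\{\Delta_\varepsilon(\mathbf v),\Delta_\varepsilon(\mathbf v')\}.$$

*(b) If $v_t,v_t'\ge1/S'(q_t,\varepsilon)$ for all $t$, the same inequality holds at the geometric mean $\big(v_t^{1-\lambda}(v_t')^{\lambda}\big)_t$.*

*Proof.* See Section VI. ∎

For small $\delta$, the privacy constraint enforces the threshold by itself. With $S=S(q,\varepsilon)$, let
$$\delta_0(q,\varepsilon)\triangleq q\Big[\Phi\Big(\frac{\sqrt S}2-\frac k{\sqrt S}\Big)-e^k\,\Phi\Big(-\frac{\sqrt S}2-\frac k{\sqrt S}\Big)\Big].\tag{5}$$

**Corollary 1.** *If $\delta\le\min_t\delta_0(q_t,\varepsilon)$, the set of all $(\varepsilon,\delta)$-DP schedules $\mathbf v\in(0,\infty)^T$ is convex.*

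*Proof.* The quantity (5) is the leakage of a single round with $s=S$. The leakage of a schedule is at least that of any one of its rounds, which increases strictly in $s_t$ by (3). Every private schedule therefore has $s_t\le S(q_t,\varepsilon)$, and Theorem 1(a) applies. ∎

**Remark 1.** For fixed $S$, the bracket in (5) decreases in $k$. If $e^\varepsilon\le2(1-q)$, then $k\le S/2$, so $\delta_0\ge q\,(\frac12-\phi(0)/\sqrt S)>q/5$. For larger $\varepsilon$, the value of $S$ is constant and $\delta_0$ decreases. Direct evaluation shows that $\delta_0(0.01,8)$ and $\delta_0(0.08,7)$ both exceed $1.9\times10^{-5}$. At $\delta=10^{-5}$, Corollary 1 thus covers the two sampling rates used in [1] for all $\varepsilon\le8$ and all $\varepsilon\le7$, respectively.

**Remark 2.** By (1), $\ln v_{m,t}$ is affine in $(\ln\eta_t,\ln G_t)$. Part (b) therefore gives a convex privacy constraint for the joint design of scaling factors and clipping thresholds. Also, intersecting over $\varepsilon$ shows that any bound on the whole privacy curve, such as Gaussian DP [9], is a convex constraint on $[\frac12,\infty)^T$.

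### B. Optimal Scaling Factors

We use the following assumption.

**A1.** For every $(m,t)$, either $\delta_m\le\delta_0(q_{m,t},\varepsilon_m)$ or $c_{m,t}\bar\eta_t\le S(q_{m,t},\varepsilon_m)$.

Let $I_{m,t}(\boldsymbol\eta)$ denote $\langle\pi_t^2\rangle$ for device $m$, evaluated at $\varepsilon_m$.

**Theorem 2** (Optimal receive scaling). *Under A1, problem (4) minimizes a linear function of $u_t=1/\eta_t$ over a convex set, and it has a unique solution. A feasible $\boldsymbol\eta$ is this solution if and only if there are $\nu_m\ge0$, with $\nu_m=0$ for every slack privacy constraint, such that*
$$\eta_t=\min\Big\{\bar\eta_t,\ \Big(\frac{\omega_t}{\sum_m\nu_mc_{m,t}I_{m,t}(\boldsymbol\eta)}\Big)^{1/2}\Big\}\quad\forall t,\tag{6}$$
*where $\omega_t/0=\infty$.*

*Proof.* Write $\Delta_m(\mathbf u)$ for the leakage of device $m$. By A1 and the proof of Corollary 1, every feasible point meets the thresholds of Theorem 1(a). The feasible set is therefore convex. It is closed, and it is nonempty because $\Delta_m\to0$ as all $u_t\to\infty$. The objective is coercive on it, so a solution exists.

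If there were two solutions, every privacy constraint would be slack at their midpoint. A coordinate in which they differ could then be decreased, contradicting optimality.

By (3), $\partial\Delta_m/\partial u_t=-\frac12c_{m,t}\eta_t^2I_{m,t}<0$. Condition (6) is therefore the Karush–Kuhn–Tucker condition
$$\boldsymbol\omega=-2\sum_m\nu_m\nabla\Delta_m(\mathbf u)+\boldsymbol\kappa,$$
where $\kappa_t\ge0$, and $\kappa_t=0$ unless $\eta_t=\bar\eta_t$. It is necessary because moving along $(1,\dots,1)$ strictly relaxes every constraint to first order.

For sufficiency, let $\mathbf u'$ be feasible. The segment from $\mathbf u$ to $\mathbf u'$ is feasible, so $\nabla\Delta_m(\mathbf u)^\top(\mathbf u'-\mathbf u)\le0$ for every active $m$. Also $\boldsymbol\kappa^\top(\mathbf u'-\mathbf u)\ge0$. Hence $\boldsymbol\omega^\top(\mathbf u'-\mathbf u)\ge0$. ∎

Without subsampling, $\pi_t\equiv1$, and (6) becomes the square-root rule of [2], [7]. With subsampling, the price of round $t$ is multiplied by $\mathbb E_P[\pi_t^2\mid\Psi=\varepsilon]$.

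### C. Computational Complexity

For one device, $\Delta_m$ and all $I_{m,t}$ can be obtained from $\mathcal O(T)$ one-dimensional convolutions by storing prefix and suffix products. Suppose $\mathbf u$ meets the thresholds but violates constraint $m$. Theorem 1 then gives $\nabla\Delta_m(\mathbf u)^\top(\mathbf u'-\mathbf u)\le0$ for every feasible $\mathbf u'$. A privacy accountant thus serves as a separation oracle, and standard cutting-plane methods solve (4) globally. We do not analyze the discretization error of the convolutions.

**Remark 3.** Freezing past rounds preserves convexity. When future channels are unknown, the server can therefore re-solve (4) in each round with predicted caps, in the manner of [2]. The new problem is feasible, since lowering planned factors to new caps reduces leakage. If the channels and predictions are independent of the data, the executed schedule meets the exact targets on every channel realization.

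## VI. Theoretical Analysis

For $T=1$, Theorem 1 follows from (3), so assume $T\ge2$. We compute the second derivative of the leakage along a path and bound the part that couples different rounds. What remains is one scalar inequality per round.

### A. Curvature of the Leakage

Consider either path $\lambda\mapsto\mathbf v(\lambda)$ of Theorem 1. Dots denote $\lambda$-derivatives, and $a_t=\dot s_t$. Then $\ddot s_t=(\gamma+1)a_t^2/(2s_t)$, where $\gamma=3$ on the arithmetic path and $\gamma=1$ on the geometric path. Put
$$H\triangleq\sum_ta_t\pi_t^2,\qquad\xi\triangleq\sum_ta_t\xi_t.$$

**Lemma 3** (Second derivative). *We have $2\dot\Delta_\varepsilon=\langle H\rangle$ and*
$$4\ddot\Delta_\varepsilon=\langle\xi^2\rangle-\partial_y\langle H^2\rangle+\sum_t\frac{a_t^2}{s_t}\Big\langle\pi_t^2\big[\gamma+(1-\pi_t)(x_t+2s_t\pi_t)\big]\Big\rangle.\tag{7}$$

*Proof.* The first identity is (3). For $i\ne j$, (3) gives
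$$4\partial_{s_i}\partial_{s_j}\Delta_\varepsilon=(\partial_y^2-\partial_y)\langle\pi_i^2\pi_j^2\rangle\overset{(a)}=\langle\xi_i\xi_j\rangle-\partial_y\langle\pi_i^2\pi_j^2\rangle,$$
where (a) places one derivative on each of the convolution factors $i$ and $j$ and uses (2).

Differentiating the Gaussian density $\varphi_j$ directly gives, for all $i$ and $j$,
$$4\partial_{s_i}\partial_{s_j}\Delta_\varepsilon=s_j^{-2}\big\langle\pi_i^2(w_j^2-s_j-s_j^2/4)\big\rangle.\tag{8}$$
For $i=j=t$, this equals $\langle\xi_t^2\rangle+\langle\pi_t^2(x_t-1)\rangle/s_t$. By (2),
$$\partial_y\langle\pi_t^4\rangle=\big\langle2\pi_t^3(1-\pi_t)-\pi_t^3x_t/s_t\big\rangle.$$
Adding and subtracting this term yields
$$4\partial_{s_t}^2\Delta_\varepsilon=\langle\xi_t^2\rangle-\partial_y\langle\pi_t^4\rangle+s_t^{-1}\big\langle\pi_t^2[-1+(1-\pi_t)(x_t+2s_t\pi_t)]\big\rangle.$$
Summing over $i,j$ with weights $a_ia_j$ and adding $2\sum_t\ddot s_t\langle\pi_t^2\rangle$ gives (7). ∎

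### B. Upper Bound on the Coupling Between Rounds

Let $F_t$ be the $P$-distribution function of $Y_t$, and let $\Lambda_t\triangleq f_t/F_t-f_t'/f_t$. The next lemma needs only $F_t$ to be log-concave. This is weaker than log-concavity of the Gaussian mixture, and it allows $S$ to grow like $2\ln(1/q)$.

**Lemma 4** (Decoupling). *If $\Lambda_t>0$ on $(\ln p_t,\infty)$ for every $t$, then*
$$\partial_y\langle H^2\rangle\le\sum_ta_t^2\Big\langle\frac{4\pi_t^2(1-\pi_t)^2}{\Lambda_t(Y_t)}\Big\rangle+\frac{\langle H\rangle^2}{P(\Psi\le\varepsilon)}.\tag{9}$$

*Proof.* First replace $H$ by $\sum_th_t(Y_t)$, where each $h_t$ is smooth on $\mathbb R$ and $h_t'$ has compact support in $(\ln p_t,\infty)$. For $\zeta>0$, define
$$R_t\triangleq\frac{(h_t')^2}{\Lambda_t}+\zeta,\qquad\Gamma_t(\tau,y)\triangleq y+\tau h_t(y)+\frac{\tau^2}2R_t(y),$$
with $R_t=\zeta$ off the support of $h_t'$.

Under $P$, the variables $U_t=\ln F_t(Y_t)$ are independent with density $e^u$ on $(-\infty,0)$. Write $Y_t=y_t(U_t)$. Then $y_t'=F_t/f_t$ and $y_t''=(y_t')^2\Lambda_t>0$. At $\tau=0$, the Hessian of $(\tau,u)\mapsto\Gamma_t(\tau,y_t(u))$ is
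$$\begin{pmatrix}R_t&h_t'y_t'\\h_t'y_t'&y_t''\end{pmatrix},$$
with determinant $\zeta y_t''>0$. On the support of $h_t'$, the Hessian stays positive definite for all small $|\tau|$ by compactness. Elsewhere it equals $\operatorname{diag}(\zeta,y_t'')$ for every $\tau$.

Hence, for some $\tau_0>0$, the set
$$\Big\{(\tau,\mathbf u):|\tau|<\tau_0,\ \mathbf u<\mathbf 0,\ \sum_t\Gamma_t(\tau,y_t(u_t))\le\varepsilon\Big\}$$
is convex. By Fact 1, $\mathcal P(\tau)\triangleq P\big(\sum_t\Gamma_t(\tau,Y_t)\le\varepsilon\big)$ is log-concave near zero.

For small $\tau$, each $\Gamma_t(\tau,\cdot)$ is a diffeomorphism that acts as a translation on both tails. The sum therefore has a Schwartz density that is smooth in $\tau$. Differentiating against test functions gives
$$\mathcal P'(0)=-\langle H\rangle,\qquad\mathcal P''(0)=\partial_y\langle H^2\rangle-\sum_t\langle R_t\rangle.$$
Log-concavity gives $\mathcal P''(0)\le\mathcal P'(0)^2/\mathcal P(0)$. Letting $\zeta\to0$, we obtain
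$$\partial_y\langle H^2\rangle\le\sum_t\big\langle(h_t')^2/\Lambda_t\big\rangle+\langle H\rangle^2/P(\Psi\le\varepsilon).\tag{10}$$

Now let $h_t=a_t\pi_t^2$, so that $h_t'=2a_t\pi_t(1-\pi_t)$. Apply (10) to $h_{t,n}(y)=\int_{\ln p_t}^y\chi_nh_t'$, where the smooth cutoffs $0\le\chi_n\le1$ have compact support in $(\ln p_t,\infty)$ and tend to one. We have $|h_{t,n}'|\le|h_t'|$. For $j\le2$, the functions $h_{t,n}^jf_t$ and their first derivatives converge pointwise. They are dominated by a multiple of $f_t+|f_t'|$, which is bounded and integrable. Dominated convergence in the convolutions gives (9). ∎

### C. Lower Bound on the Per-Round Term

Fix a round and drop its index. Let $\beta\triangleq\pi f/F+x/s$. By (2),
$$\pi\Lambda=\beta+2(1-\pi).$$
Combining the per-round terms of (7) and (9) produces the function
$$\mathcal E\triangleq(1-\pi)(x+2s\pi)-\frac{4s(1-\pi)^2}\Lambda=(1-\pi)\Big[x+\frac{2s\pi\beta}{\beta+2(1-\pi)}\Big].\tag{11}$$

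Let $J(w)$ be the $Q$-density of the privacy loss of all other rounds, evaluated at $\varepsilon-\psi(w)$. Then
$$\langle\pi^2g(w)\rangle=e^\varepsilon\int\pi^2g\,\varphi J\,dw.\tag{12}$$
By Lemma 1(a), $J$ is positive and nondecreasing on $(-\infty,k]$. Apart from boundedness, this is all we need to know about the other rounds.

**Lemma 5** (Per-round bound). *Let $\mu$ be the probability law with density proportional to $\pi^2\varphi J$. If $s\le S(q,\varepsilon)$, then $\Lambda>0$ everywhere and $\mathbb E_\mu\mathcal E>-3$. If $s\le S'(q,\varepsilon)$, then moreover $\mathbb E_\mu\mathcal E>-1$.*

*Proof.* See Appendix B. ∎

### D. Proof of Theorem 1

Each path stays above its thresholds and has $\mathbf a\ne\mathbf 0$. Suppose that $\Delta_\varepsilon(\mathbf v(\lambda))$ attains its maximum over $[0,1]$ at an interior point. There we have $\langle H\rangle=2\dot\Delta_\varepsilon=0$, and
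$$4\ddot\Delta_\varepsilon\overset{(a)}\ge\sum_t\frac{a_t^2}{s_t}\big\langle\pi_t^2(\gamma+\mathcal E_t)\big\rangle\overset{(b)}=\sum_t\frac{a_t^2}{s_t}\langle\pi_t^2\rangle\big(\gamma+\mathbb E_{\mu_t}\mathcal E_t\big)\overset{(c)}>0.$$
Here (a) combines (7), (9), (11) and $\langle\xi^2\rangle\ge0$, with the hypothesis of Lemma 4 supplied by Lemma 5. Step (b) is (12), and (c) is Lemma 5. This is impossible at an interior maximum. Every interior value is therefore strictly below the larger endpoint value. ∎

### E. Discussion on the Threshold

**Proposition 1** (Sharpness). *Fix $\varepsilon>0$ and $c>6$, and let $T=2$ and $q_1=q_2=q$. For all sufficiently small $q$, the function $\lambda\mapsto\Delta_\varepsilon(v+\lambda,v-\lambda)$ with $1/v=2k+c$ has a strict local maximum at $\lambda=0$. In particular, the set of $(\varepsilon,\delta)$-DP schedules is nonconvex for some $\delta$.*

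*Proof.* Let $s=2k+c$. The first derivative vanishes by symmetry. By (3) and (8), the second derivative has the sign of $\langle\pi_1^2(w_1^2-w_2^2+4s)\rangle$. By (2), this is a positive multiple of
$$\mathcal I=\mathbb E_P\big[e^{-(w_1-s/2)^2/(2s)}(w_1^2-w_2^2+4s)\big].$$
The expectation is over $w_2$, and $w_1$ solves $\psi(w_1)+\psi(w_2)=\varepsilon$. The integrand is zero if there is no solution.

As $q\to0$, we have $k=\ln(1/q)+\mathcal O(1)$ and $P(w_2>0)\le q+e^{-s/8}=\mathcal O(q^{1/4})$. The integrand is always $\mathcal O(s^2+w_2^2)$, so this event contributes $o(1)$ by the Cauchy–Schwarz inequality. On $\{w_2\le0\}$, we have $\psi(w_2)=\mathcal O(q)$ and hence $w_1=k+\mathcal O(q)$. Since $\mathbb E_Pw_2^2=s+s^2/4$,
$$\mathcal I=e^{-c^2/(8s)}(k^2+3s-s^2/4)+o(1)=(6-c)k+\mathcal O(1)<0.\qquad∎$$

For fixed $\varepsilon>0$, the difference $k-\ell$ stays bounded as $q\to0$. Thus $S$ is optimal up to an additive constant depending on $\varepsilon$. If $0<\varepsilon<\ln2$, then $\ell=k$ for small $q$, and Theorem 1(a) becomes false when $S$ is replaced by $S+7$.

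## VII. Conclusion

Above an asymptotically sharp noise threshold, the exact $(\varepsilon,\delta)$ guarantee of composed sampled Gaussian mechanisms is a convex constraint on the noise variances. For small $\delta$, it is convex without restriction. Receive scaling factors and DP-SGD noise schedules can therefore be optimized globally against the guarantee that is actually reported. The results concern sublevel sets, so they cover per-device targets but not the minimization of a sum of the $\varepsilon_m$. That question remains open, as do regret bounds for the re-planning rule of Remark 3.

## Appendix A: Proof of Lemma 1

**(a)** It suffices to treat $\Psi$, since every partial sum has the same form. Its $Q$-density is smooth and positive on $(\sum_t\ln p_t,\infty)$. Because $\Psi$ is convex in $(w_1,\dots,w_T)$, Fact 2 shows that $g(y)\triangleq\Phi^{-1}(Q(\Psi\le y))$ is concave on this interval.

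Thus $\Psi=h(Z)$, where $h=g^{-1}$ is convex and increasing, and $Z=g(\Psi)$ is standard normal under $Q$. Two applications of Jensen's inequality give
$$h(0)\le\mathbb E_Q\Psi\le\ln\mathbb E_Qe^\Psi=0.$$
Hence $g\ge0$ on $[0,\infty)$. On that interval, both factors of the density $\phi(g)g'$ are nonincreasing.

**(b)** Under $P$, the variable $Z$ has density $\rho=e^h\phi$. Define $\Theta$ by $P(Z\le z)=\Phi(\Theta(z))$. We first show that $\Theta'\le1$, a one-dimensional form of Caffarelli's contraction principle [18].

Fix $z$, and let $b=z-h'(z)$. Since $h$ lies above its tangent at $z$,
$$\rho(z')\ge\rho(z)\,\phi(z'-h'(z))/\phi(b)\quad\forall z'.$$
Integrating on each side of $z$ gives
$$\Phi(\Theta(z))\ge\rho(z)\frac{\Phi(b)}{\phi(b)},\qquad\Phi(-\Theta(z))\ge\rho(z)\frac{\Phi(-b)}{\phi(b)}.$$
The ratio $\Phi/\phi$ is increasing. Using the first inequality if $b\ge\Theta(z)$ and the second otherwise, we get $\rho(z)\le\phi(\Theta(z))$. This means $\Theta'(z)\le1$.

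If $D_\varepsilon(Q\|P)>0$, it is attained on a set $\{Z\le z\}$. It then equals $1-\alpha_1-e^\varepsilon\alpha_2$, where $\alpha_1=\Phi(-z)$ and $\alpha_2=\Phi(\Theta(z))$.

- If $\alpha_1\le\alpha_2$, the set $\{Z>z\}$ gives $D_\varepsilon(P\|Q)\ge1-\alpha_2-e^\varepsilon\alpha_1\ge1-\alpha_1-e^\varepsilon\alpha_2$.
- Otherwise $z'\triangleq-\Theta(z)>z$, and $\Theta(z')\le\Theta(z)+z'-z=-z$. The set $\{Z>z'\}$ has $P$-probability at least $1-\alpha_1$ and $Q$-probability $\alpha_2$, which gives the same bound.

Thus $D_\varepsilon(P\|Q)\ge D_\varepsilon(Q\|P)$. Finally, $D_\varepsilon(P\|Q)=\mathbb E_P(1-e^{\varepsilon-\Psi})_+$. ∎

## Appendix B: Proof of Lemma 5

The $P$-density of $w$ is $\pi f=e^\psi\varphi$, and its logarithmic derivative in $w$ is $\pi-1-x/s$. Write this density as the integral of its derivative. With $W$ denoting a variable having this density, we obtain
$$\beta(w)=\mathbb E\Big[\pi(W)-1+\frac{w-W}s\ \Big|\ W\le w\Big].\tag{13}$$
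In particular, $\beta>-1$. By definition, we also have $s\beta\ge x$. We treat the two branches of $S$ and $S'$ separately.

### A. The Case $s\le s_0$, with $s_0\in\{2,\frac12\}$

The function $\pi$ is $\frac14$-Lipschitz in $w$, so (13) gives $\beta\ge-(1-\pi)$. Hence $\Lambda>0$ and $\beta/(\beta+2(1-\pi))\ge-1$. With $u=\max\{-w,0\}$, (11) yields
$$-\mathcal E\le(1-\pi)\Big(u+\frac{s_0}2+2s_0\pi\Big)\overset{(a)}\le\frac{(u+5s_0/2)^2}{8s_0},$$
where (a) is the AM–GM inequality.

On $w\le0$, the density of $\mu$ is $e^{-w/2-w^2/(2s_0)}$ times a nondecreasing function. Therefore $u$ is stochastically smaller than $U$, a $\mathcal N(s_0/2,s_0)$ variable conditioned to be positive. Its moments are
$$\mathbb EU=\frac{s_0}2+\sqrt{s_0}\,\frac{\phi(\sqrt{s_0}/2)}{\Phi(\sqrt{s_0}/2)},\qquad\mathbb EU^2=s_0+\frac{s_0}2\mathbb EU.$$
It follows that
$$-\mathbb E_\mu\mathcal E\le\frac{1+5.5\,\mathbb EU+6.25\,s_0}8.$$
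For $s_0=2$, we have $\mathbb EU<1.6$, and the bound is below $2.8$. For $s_0=\frac12$, we have $\mathbb EU<0.67$, and the bound is below $0.98$.

### B. The Case $s\le2\ell-2b$, with $b\in\{0,1\}$

Let $L(x)=1/(1+e^{-x})$ and $\theta=\ln(p/q)-s/2$. Then $\pi=L(x-\theta)$, and the hypothesis gives $\theta\ge b$ and $k-s/2\ge b$.

For $x\ge0$, we have $\beta>0$, so $\Lambda>0$ and $\mathcal E\ge0$. For $x=-u<0$, we have $\pi\Lambda>1-2\pi>0$. Using $s\beta\ge-u$ in (11) gives
$$\mathcal E\ge-u-\frac{2\pi(1-\pi)}{1-2\pi}\,u=-u-\frac u{\sinh(u+\theta)}.\tag{14}$$

Since $\pi/(1-\pi)\propto e^w$, the function $\pi^2\varphi$ is proportional to $L'(x-\theta)e^{-x^2/(2s)}$. As $L'$ is log-concave, the ratio $L'(x-\theta)/L'(x-b)$ is nondecreasing. The factor $J$ is nondecreasing for $x\le b$. On this range, the density of $x$ under $\mu$ is therefore
$$L'(x-b)\,V(x),\qquad V(x)=N(x)e^{-x^2/(2s)},\tag{15}$$
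with $N$ positive and nondecreasing.

**If $b=0$,** then $V$ is nondecreasing on $x\le0$. Hence
$$\mathbb E_\mu[-x\mid x\le0]\le2\int_0^\infty uL'(u)\,du=2\ln2.$$
By (14) and $\sinh u\ge u$, we get $\mathbb E_\mu\mathcal E\ge-1-2\ln2>-3$.

**If $b=1$,** we use $\sinh(u+1)\ge3u$. This holds because the minimum of the difference is $\sqrt8-3(\operatorname{arcosh}3-1)>0$. Then $1+\mathcal E\ge\chi(x)$, where
$$\chi(x)=\begin{cases}x+\frac23,&x<0,\\[2pt]1,&0\le x\le\frac23,\\[2pt]0,&x>\frac23.\end{cases}$$
By (15), $V\le V(-\frac23)$ wherever $\chi<0$, and $V\ge V(-\frac23)$ wherever $\chi>0$. Therefore
$$1+\mathbb E_\mu\mathcal E\ge V(-\tfrac23)\int\chi(x)L'(x-1)\,dx=V(-\tfrac23)\Big[L(-\tfrac13)-\tfrac13L(-1)-\ln(1+e^{-1})\Big].$$
The bracket exceeds $0.417-0.090-0.314>0$. ∎
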